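# How Accurate Must the Revenue Subroutine Be? Assortment Optimization Under Mixtures of Logits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a revenue-maximizing assortment of at most $C$ out of $N$ products when demand is an unknown mixture of a fixed number $K$ of multinomial logit (MNL) segments. The only access to the model is a subroutine that predicts revenues with worst-case relative error $\varepsilon$. We assume that no product outweighs the no-purchase option, allow prices to depend on the segment, and count calls to the subroutine rather than running time. We prove that the largest error at which polynomially many calls find a near-optimal assortment is $C^{-\Theta(\sqrt K)}$. If the no-purchase probability of each segment is also bounded below, the threshold is of order $C^{-2}$ for every $K\ge2$. For $K\geq3$, this second threshold persists when prices are known and common to all segments.

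## 1. Introduction

Farias, Jagabathula and Shah (2011) proposed separating assortment optimization from the choice model behind it. Their optimizer sees only a subroutine $\tilde R$ that predicts the revenue $R(M)$ of an assortment $M$, and it tries to solve
$$R^*=\max_{|M|\le C}R(M)$$
with few calls. The predictions may be inexact:
$$(1-\varepsilon)R(M)\le\tilde R(M)\le R(M).\tag{1}$$
Under the MNL model with bounded total weight, their guarantee for greedy additions and exchanges bounds the relative loss by $O(C\varepsilon)$. Errors of order $1/C$ are thus tolerable. They expressed the belief that mixtures of MNL models can also be handled in practice, but gave no guarantee for them.

We ask how the accuracy demanded of the subroutine grows with the number $K$ of customer segments. Moment matching suggests an answer. Two mixtures can agree in about $2K$ moments, so their revenues on small assortments can agree to relative order $C^{-\Theta(K)}$ while their optimal assortments differ. We show that this answer is misleading. The correct exponent is of order $\sqrt K$, and with bounded total weights it does not grow at all.

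Earlier work treats other forms of the problem. When the parameters are known and $K$ is fixed, there are approximation schemes (Rusmevichientong et al. 2009, Désir et al. 2022). Jagabathula (2014) develops the local search further, with guarantees for the MNL model. Udwani (2021) obtains constant factors from inexact values of functions with a submodular order. For monotone submodular functions, a constant relative error rules out constant factors (Hassidim and Singer 2017), while the greedy method tolerates errors of order $1/C$ (Horel and Singer 2016). Query algorithms also learn one logit from sampled choices (Chierichetti et al. 2026) and mixtures of two from choice probabilities (Chierichetti et al. 2018, Tang 2020), which are richer observations than revenues. We know of no earlier work that determines the accuracy needed to optimize a mixture.

**Overview of our approach.** We do not try to identify the model. Our algorithm keeps all candidate models that agree with the answers so far, picks one, and probes around portions of its optimal assortment. The key fact is a rigidity property. Roughly, if replacing a few products of one assortment by products of another never changes the revenue appreciably, then the two assortments earn nearly the same. The proof uses the nonnegativity of revenues, and it needs derivatives only up to order $O(\sqrt K)$ in the direction of the replacement.

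We borrow several tools. The elimination scheme is a variant of halving (Littlestone 1988), and we use the barycentric spanners of Awerbuch and Kleinberg (2008). Quadrature and Hermite interpolation are standard in mixture estimation (see Wu and Yang 2020). The lower bounds hide a random set as in Horel and Singer (2016).

**Guarantees for our algorithm.** Throughout, $K$ is fixed, every product weight is at most the no-purchase weight, and the cost is the number of calls. Error of order $C^{-\sqrt{2K}-3}$ permits a near-optimal solution with polynomially many calls. With segment-dependent prices and $K\ge 8$, error $C^{-\sqrt{K/2}+2}$ rules out every constant factor. With bounded total weights, error of order $C^{-2}$ is sufficient for every $K$ and necessary for $K\ge2$. For $K\ge3$ it is necessary even with known, common prices.

**Organization.** Section 2 presents the algorithm, ProbeOPT. Section 3 states the guarantees and the lower bounds. Section 4 contains the proofs, and Section 5 lists what remains open.

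## 2. Description of ProbeOPT

The products are $1,\dots,N$, and an assortment is *feasible* if it has at most $C\le N$ of them. Segment $\ell$ has share $\pi_\ell$, and product $i$ has weight $w_{\ell i}\in[0,1]$ and price $p_{\ell i}\ge0$ in that segment. The no-purchase weight is $1$. This is the model of Şen et al. (2018), with the weight restriction used by Agrawal et al. (2019). Prices are *common* if they do not depend on $\ell$.

Put $a_{\ell i}=\pi_\ell p_{\ell i}w_{\ell i}$ and $z_i=(a_{1i},\dots,a_{Ki};w_{1i},\dots,w_{Ki})$. Writing $z(M)=\sum_{i\in M}z_i$, and likewise for other vectors, we have
$$R(M)=\Phi(z(M)),\qquad \Phi(a;w)=\sum_{\ell=1}^K\frac{a_\ell}{1+w_\ell}.$$
The model is *$W$-bounded* if $1+w_\ell(M)\le W$ for every $\ell$ and every feasible $M$. An algorithm may call $\tilde R$ on feasible assortments. The function $\tilde R$ is arbitrary subject to (1), with $\varepsilon\le1/2$.

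We measure revenue in a unit for which $1/2\le R^*\le1$. Since $R$ is subadditive, $R^*$ lies between $\max_i\tilde R(\{i\})$ and $2C$ times that number. It therefore suffices to try $O(\log 2C)$ units and keep the output with the largest $\tilde R$.

Let $1/\xi=\lceil(K+1)C^2/\varepsilon\rceil$. A *candidate* $h$ is an array $(z^h_i)$ of multiples of $\xi$, with $a^h_{\ell i}\in[0,2]$ and $w^h_{\ell i}\in[0,1]$, whose revenue $R_h(M)=\Phi(z^h(M))$ is at most $1$ for all feasible $M$. In the $W$-bounded case we also require $w_\ell^h(M)\le W$ for all feasible $M$. The candidate is *consistent* with the answer at $M$ if
$$|\tilde R(M)-R_h(M)|\le\varepsilon\,(R_h(M)+1/C).\tag{2}$$

The algorithm has two more inputs, a tolerance $\delta\in(0,1)$ and an integer radius $t$. Let $S_h$ be a fixed maximizer of $R_h$ among assortments of size at most $C-t$. The *probes* of such an assortment $S$ are the symmetric differences
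$$\mathcal Q(S)=\{(S\cap J)\,\triangle\,T\},$$
where $J$ ranges over unions of at most $4K$ runs of consecutive indices and $T$ ranges over sets of at most $t$ products. All probes are feasible.

> **Figure 1: ProbeOPT**
>
> If $C\le t/\delta$, call $\tilde R$ on every feasible assortment and return the best.
>
> Otherwise let $\mathcal V$ be the set of all candidates. While $\mathcal V\ne\emptyset$:
> 1. Draw $f$ uniformly from $\mathcal V$ and call $\tilde R$ on all of $\mathcal Q(S_f)$.
> 2. Let $\hat M$ be the assortment with the largest answer so far.
> 3. Delete every $h\in\mathcal V$ that is inconsistent with an answer or has $R_h(S_h)\le\tilde R(\hat M)+\delta$.
>
> Return $\hat M$.

**Complexity.** A round makes at most $(N+1)^{8K+t}$ calls, and Section 4.1 bounds the number of rounds. There are exponentially many candidates, so we make no claim of polynomial running time.

## 3. Theoretical guarantees for ProbeOPT

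We say that ProbeOPT *succeeds with loss $\eta$* if, for constants $t$ and $\delta$ independent of $N$ and $C$, it always returns an assortment with revenue at least $(1-\eta)R^*$ and its expected number of calls is polynomial in $N$.

**Theorem 1.** *Fix $K$ and $\eta\in(0,1)$, and let $m=2\lceil\sqrt{K/2}\,\rceil$. There is $c>0$ such that ProbeOPT succeeds with loss $\eta$ on all $K$-segment models with weights in $[0,1]$, provided $\varepsilon\le c\,C^{-(m+1)}$.*

The exponent is optimal up to a factor of two and an additive constant. All our lower bounds apply to randomized algorithms.

**Theorem 2.** *Fix an integer $q\ge1$ and $K\ge2q^2+2q+2$. Let $C$ be sufficiently large, $N\ge C^3$, $\varepsilon=C^{-q}$ and $j=\lfloor C^{1/(16q)}\rfloor$. For every algorithm making at most $N^{j/3}/4$ calls, there are a $K$-segment model, with weights in $[0,1]$ and segment-dependent prices, and a subroutine satisfying (1) on which the algorithm earns only $O(C^{-1/(4q)})R^*$ with probability at least $1/2$.*

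The guarantee of Farias et al. (2011) involves the largest total weight of a feasible assortment. When that quantity is bounded, we can determine the exponent exactly.

**Theorem 3.** *Fix $K$, $W$ and $\eta\in(0,1)$. There is $c>0$ such that ProbeOPT succeeds with loss $\eta$ on all $W$-bounded $K$-segment models with weights in $[0,1]$, provided $\varepsilon\le c\,C^{-2}$.*

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$, let $C$ be sufficiently large, $N\ge C^3$ and $\varepsilon\le1/100$, and suppose $j=\lfloor c_0C\sqrt\varepsilon\rfloor\ge1$. For every algorithm making at most $N^{j/3}/4$ calls, there are a $4$-bounded $K$-segment model and a subroutine satisfying (1) on which the algorithm earns less than $0.95R^*$ with probability at least $1/2$. If $K\ge3$, the prices can be common and known to the algorithm.*

Thus polynomially many calls do not suffice once $\varepsilon C^2\to\infty$. The next result shows that Theorems 1 and 3 depend on probing large assortments.

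**Proposition 1.** *For each $K\ge2$ there are $\eta,A>0$ such that the following holds for every fixed $s\geq1$, all sufficiently large $C$, $N=2C$ and $\varepsilon=A(s/C)^{2K-3}$. Any algorithm that calls $\tilde R$ only on assortments of size at most $s$ earns less than $(1-\eta)R^*$, with probability at least $1/2$, on some $2$-bounded $K$-segment model and some subroutine satisfying (1).*

## 4. Proofs of the main results

We begin with two facts about polynomials. The first says that, once a few products are set aside, values on actual assortments control values on fractional ones.

**Proposition 2.** *Given $\zeta_1,\dots,\zeta_N\in\mathbb R^n$ and $D\ge1$, there is a set $E_0$ of at most $nD^2$ indices with the following property. For every polynomial $P$ of degree at most $D$, every $H\subseteq E_0$ and every $y\in\mathbb R^N$ vanishing on $E_0$,*
$$\Big|P\Big(\zeta(H)+\sum_iy_i\zeta_i\Big)\Big|\le O_{n,D}\big((1+\|y\|_1)^D\big)\max_{T\subseteq E_0}|P(\zeta(T))|.$$

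*Proof.* A *spanner* of a finite family of vectors is a subfamily that forms a basis of its span and has maximum volume. By Cramer's rule, each vector of the family is a combination of the spanner with coefficients in $[-1,1]$.

For $k=D,D-1,\dots,1$, remove $k$ spanners in succession, each chosen from the vectors still present. Call them group $k$, and let $U_k$ be the indices left after this group is removed. Let $E_0$ consist of all removed indices. Changes of sign preserve spanners. So we may assume $H=\emptyset$, after translating $P$ by $\zeta(H)$ and negating $\zeta_i$ for $i\in H$.

Let $\mu$ be the maximum in the statement. Write $P(\zeta)=\sum_kP_k(\zeta,\dots,\zeta)$ with $P_k$ symmetric and $k$-linear, so that $|P_0|\le\mu$. We show by downward induction that $P_k$ is $O(\mu)$ on all $k$-tuples from $U_k$, repetitions allowed.

Choose indices $i_1,\dots,i_k$, one from each spanner of group $k$. They are distinct and belong to $U_{k'}$ for all $k'>k$. The sum
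$$\sum_{T\subseteq\{i_1,\dots,i_k\}}(-1)^{k-|T|}P(\zeta(T))$$
is $O(\mu)$. It equals $k!\,P_k(\zeta_{i_1},\dots,\zeta_{i_k})$ plus a bounded combination of values of the forms $P_{k'}$, $k'>k$, on these same vectors. Those values are $O(\mu)$ by induction, so $P_k(\zeta_{i_1},\dots,\zeta_{i_k})=O(\mu)$.

Every vector of $U_k$ is a bounded combination of each of the $k$ spanners, so multilinearity completes the induction. Expanding $P(\sum_i y_i\zeta_i)$ gives the result. ∎

The second fact lets us isolate a cluster of similar segments.

**Proposition 3.** *Let $\rho_1,\dots,\rho_K\in[0,1]$, let $k$ be an index, and let $0<\gamma\le1$. There are a set $I\ni k$ and a polynomial $\chi$ of degree less than $2K$, with coefficients $O_K(\gamma^{-2K})$, such that $|\rho_\ell-\rho_k|\le\gamma$ for $\ell\in I$ and*
$$\chi(\rho_\ell)=\mathbf 1[\ell\in I],\qquad\chi'(\rho_\ell)=0\qquad\text{for all }\ell.$$

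*Proof.* Link two indices if their values differ by less than $\gamma/K$. Let $I$ be the component of $k$, and let $\chi$ be the Hermite interpolant of the stated data.

A divided difference of positive order vanishes if its nodes are all inside $I$ or all outside $I$. Otherwise, apply the recursion for divided differences to one node of each kind; these are at least $\gamma/K$ apart. By induction, differences of order $i$ are at most $(2K/\gamma)^i$ in absolute value. Newton's formula now bounds the coefficients. ∎

Both upper bounds follow from one lemma. By the *general case* we mean the setting of Theorem 1, with $\varepsilon=cC^{-(m+1)}$. By the *bounded case* we mean that of Theorem 3, with $\varepsilon=cC^{-2}$. We may assume these equalities, since (1) remains true when $\varepsilon$ is increased.

**Lemma 1.** *In either case, given $\delta$, there are constants $t$ and $c\le\delta/4$ such that the following holds for $C>t/\delta$. Every pair $(g,h)$ of candidates has a set $E=E(g,h)$ of at most $t$ products with this property. Suppose that $|S|,|S'|\le C-t$, that*
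$$z^g(S\setminus E)=z^g(S'\setminus E),\tag{3}$$
*and that $g$ and $h$ are both consistent with the answers on $\mathcal Q(S')$. Then the probe $M=(S'\setminus E)\cup(S\cap E)$ satisfies $R_h(S)\le R_h(M)+\delta/2$.*

Note that (3) concerns $g$ while the conclusion concerns $h$, and that $S$ itself need not be probed. We prove the lemma in Section 4.2.

### 4.1. Proof of Theorems 1 and 3

Take $\delta=\eta/6$, with $t$ and $c$ from Lemma 1. If $C\le t/\delta$, exhaustive search uses polynomially many calls and loses at most a fraction $\varepsilon$. Assume then that $C>t/\delta$.

*Number of calls.* Define the *label of $h$ under $g$* to be the pair
$$\big(E(g,h),\ z^g(S_h\setminus E(g,h))\big).$$
There are at most $\Lambda=(N+1)^t(2C/\xi+1)^{2K}$ labels, which is polynomial in $N$. At the start of a round, draw $f,g,h$ independently and uniformly from $\mathcal V$. By the Cauchy–Schwarz inequality, $f$ and $h$ have the same label under $g$ with probability at least $1/\Lambda$.

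In that event, the round played with $f$ deletes $g$ or $h$. Indeed, if both remain consistent, Lemma 1 with $S=S_h$ and $S'=S_f$, followed by (2), gives
$$R_h(S_h)\le R_h(M)+\delta/2\le\tilde R(M)+2\varepsilon+\delta/2\le\tilde R(\hat M)+\delta.$$
Each round therefore deletes an expected fraction at least $1/(2\Lambda)$ of $\mathcal V$. Initially $|\mathcal V|\le(2/\xi+1)^{2KN}$, so the expected number of rounds is $O(\Lambda KN\log(1/\xi))$. This holds whichever unit of revenue is being tried.

*Revenue.* Consider the correct unit, in which every $a_{\ell i}\le2$. Round the true $a_{\ell i}$ down and the true $w_{\ell i}$ up to multiples of $\xi$. The result is a candidate $h$ with
$$0\le R(M)-R_h(M)\le(K+1)C\xi\le\varepsilon/C$$
for all feasible $M$. By (1) it satisfies (2) everywhere, so it can be deleted only when $R_h(S_h)\le\tilde R(\hat M)+\delta$.

Removing products only decreases denominators. A random subset of an optimal assortment therefore shows that some assortment of size at most $C-t$ earns at least $(1-t/C)R^*$. Hence
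$$R(\hat M)\ge\tilde R(\hat M)\ge(1-\delta)R^*-\varepsilon-\delta\ge R^*-3\delta\ge(1-\eta)R^*.\qquad∎$$

### 4.2. Proof of Lemma 1

In this subsection, implied constants depend only on $K$ and, in the bounded case, on $W$.

Apply Proposition 2 to $\zeta_i=(z_i^h,z_i^g)$ with $n=4K$ and $D=2K$, obtaining $E_0$. In the general case, set $E=E_0$ and $t=16K^3$.

In the bounded case, let $\tau_i=\|\zeta_i\|_1$. Add to $E_0$ all products with $\tau_i>\sigma$, where $\sigma\in(0,1)$ is a constant chosen in Step 3. Every feasible assortment has $\sum\tau_i\le A:=2K(2W+1)$. Take $t=16K^3+\lceil A/\sigma\rceil$. Since $C>A/\sigma$, at most $A/\sigma$ products are added, and $|E|\le t$.

By (2), every probe $M'\in\mathcal Q(S')$ satisfies
$$|R_h(M')-R_g(M')|\le\varepsilon\big(R_h(M')+R_g(M')+2/C\big)\le4\varepsilon.\tag{4}$$
Let $H$ be either $\emptyset$ or $S\cap E$, and write
$$u=z^h(S'\setminus E)=(a;w),\qquad v=z^h(S\setminus E)=(a';w'),\qquad z_0=z^h(H)=(b;e).$$
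Then $\Phi(u),\Phi(v)\le1$ and $w_\ell,w'_\ell\le C$. In both cases $e_\ell=O(1)$.

**Step 1: Small replacements are invisible.** We claim that
$$\Phi(z_0+xu+yv)-\Phi(z_0+(x+y)u)=O(\varepsilon)\qquad(0\le x\le1,\ 0\le y\le1/C).\tag{5}$$

We use a theorem of Stromquist and Woodall (1985): given $n$ nonatomic probability measures on an interval and $x\in[0,1]$, some union of at most $n$ intervals has measure $x$ under all of them. Spread each coordinate of $\zeta_i$ uniformly over $[i-1,i]$, for $i\in S'\setminus E$, and apply the theorem to the nonzero coordinates. This gives
$$x\,\zeta(S'\setminus E)=\zeta(B)+\sum_{i\notin E}\phi_i\zeta_i,\qquad B=(S'\cap J)\setminus E,$$
where $J$ is a union of at most $4K$ runs, $\phi\ge0$ and $\|\phi\|_1\le8K$.

Put $B'=B\cup(H\setminus E_0)$. For every $T\subseteq E_0$, the disjoint union $B'\cup T$ is a probe. Consider the function
$$(z,z')\mapsto\Phi(z^h(B')+z)-\Phi(z^g(B')+z').$$
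Multiply it by its $2K$ denominators, each divided by its value at the origin. The result is a polynomial $P$ of degree at most $2K$. The multiplier is at least $1$ at nonnegative points. It is $O(1)$ at the points $\zeta(T)$, because weights are at most $1$. So (4) gives $P(\zeta(T))=O(\varepsilon)$ for all $T\subseteq E_0$.

Let $Y$ be $S\setminus E$ or $S'\setminus E$. Apply Proposition 2 with the set $H\cap E_0$ and the vector $\phi+y\mathbf 1_Y$, whose norm is at most $8K+1$. We obtain
$$\Phi\big(z_0+xu+yz^h(Y)\big)=\Phi\big(z^g(H)+xz^g(S'\setminus E)+yz^g(Y)\big)+O(\varepsilon).$$
By (3), the main term on the right is the same for both choices of $Y$. This proves (5).

**Step 2: A family of tests.** Fix $x\in(0,1]$ and let $L=\max\{4,xC\}$. For each segment, with its index suppressed, define
$$Z=1+e+xw,\qquad r=\frac{b+xa}Z,\qquad\rho=\frac{xw}Z,\qquad\theta=\frac{x(w'-w)}Z,$$
$$\alpha=\frac{xa}Z-r\rho,\qquad\beta=\frac{x(a'-a)}Z-r\theta.$$
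Then $0\le\rho<1$ and $-1<\theta\le L$. At the point $z_0+x((1+s)u+y(v-u))$, the revenue of the segment is
$$r+\frac{\alpha s+\beta y}{1+\rho s+\theta y}.\tag{6}$$

We claim that every polynomial $F=\sum_{n\ge0,\,j\ge1}F_{nj}\rho^n\theta^j$ of degree $O(1)$ satisfies
$$\Big|\sum_\ell(\alpha_\ell\,\partial_\rho F+\beta_\ell\,\partial_\theta F)(\rho_\ell,\theta_\ell)\Big|=O(\varepsilon)\sum_{n,j}|F_{nj}|L^j.\tag{7}$$

To see this, let $G(s,y)$ be the sum of (6) over the segments, minus the same sum at $y=0$. By (5), $G=O(\varepsilon)$ on the box $-1/4\le s\le0$, $0\le y\le1/L$. On this box its $2K$ denominators lie in $[1/2,2]$.

In the variables $(s,Ly)$, the product of $G$ with these denominators is therefore a polynomial of degree at most $2K$ that is $O(\varepsilon)$ on a fixed box. Its coefficients are then $O(\varepsilon)$. The reciprocals of the denominators have bounded Taylor coefficients in each fixed order, since $|\rho|,|\theta/L|\le1$. It follows that the coefficient of $s^ny^j$ in $G$ is $O(\varepsilon L^j)$ for $n,j=O(1)$.

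The fraction in (6) equals $(\alpha\partial_\rho+\beta\partial_\theta)\log(1+\rho s+\theta y)$. So for $j\ge1$, that coefficient is a fixed nonzero multiple of the sum in (7) for $F=\rho^n\theta^j$. Linearity gives (7).

**Step 3: Segments that bring revenue have nearly equal weights.** Put $\Delta_\ell=(w'_\ell-w_\ell)/(1+w_\ell)$. Given $\kappa\in(0,1)$, we choose the constants so that for every $k$,
$$|\Delta_k|\le\kappa\qquad\text{or}\qquad(a_k+a'_k)|\Delta_k|\le\kappa.\tag{8}$$
In this step $H=\emptyset$. With $r'=xa'/Z$, we then have
$$\alpha=r(1-\rho),\qquad\beta=r'-r(1+\theta),\qquad 0\le r\le1,\qquad 0\le r'\le1+\theta.$$
The last two bounds follow from $\Phi(u),\Phi(v)\le1$.

*Case 1: the general case.* Suppose $|\Delta_k|>\kappa$. Take
$$x=\frac1{1+w_k},\qquad\sigma=\sigma_0x^{1/m},$$
with a constant $\sigma_0\le\kappa/2$. Then $1\le Z_k<2$, $\rho_k<1/2$, $|\theta_k|\ge|\Delta_k|/2\ge\sigma$ and $L\le8xC$.

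Obtain $I$ and $\chi$ from Proposition 3 with $\gamma=\sigma/(64m)$. Apply (7) to
$$F=\chi(\rho)\,\theta^m\Big[(\rho-\rho_k)(\theta+2)+\frac{\theta}{8(m+1)}\Big].$$
Segments outside $I$ contribute nothing. For segments in $I$ we have $\rho\le2/3$ and
$$\partial_\rho F=\theta^m(\theta+2),\qquad\partial_\theta F=\frac{\theta^m}8+(\rho-\rho_k)\big((m+1)\theta^m+2m\theta^{m-1}\big).$$
Recall that $m$ is even and $\theta>-1$.

- If $|\theta|\ge\sigma$, then $\theta^m/16\le\partial_\theta F\le3\theta^m/16$. The contribution of the segment is at least
$$\theta^m\Big[\frac{r(\theta+2)}3-\frac{3r(1+\theta)}{16}+\frac{r'}{16}\Big]\ge\frac{(r+r')\theta^m}{16}.$$
- If $|\theta|<\sigma$, then $\alpha\,\partial_\rho F\ge0$, $|\beta|\le2$ and $|\partial_\theta F|\le\sigma^m$. The contribution is at least $-2\sigma^m$.

Therefore $(r_k+r'_k)\theta_k^m=O(\sigma^m+\varepsilon L^{m+1}\sigma^{-2K})$. Since $r_k+r'_k\ge x(a_k+a'_k)/2$, dividing by $x$ gives
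$$(a_k+a'_k)\Delta_k^m=O\big(\sigma_0^m+\varepsilon C^{m+1}\sigma_0^{-2K}x^{m-2K/m}\big)=O\big(\sigma_0^m+c\,\sigma_0^{-2K}\big).$$
The last step uses $m^2\ge2K$, which is the source of the square root. Choose $\sigma_0$, and then $c$, so that the bound is at most $\kappa^m$. As $|\Delta_k|>\kappa$, this gives (8).

*Case 2: the bounded case.* Take $x=1$. Then $L=C$, $\theta=\Delta$ and $\alpha=a/(1+w)^2$, and all of $w,w',\beta,\theta$ are $O(1)$. Use Proposition 3 with $\gamma=\sigma$, and apply (7) to $F=\chi(\rho)(\rho-\rho_k)\theta^2$. A segment in $I$ contributes $\alpha\theta^2+O(\sigma)$, so
$$a_k\Delta_k^2=O(\sigma+c\,\sigma^{-2K})\qquad\text{for every }k.\tag{9}$$

To control $a'$, we use the smaller absolute errors on assortments of at most three products. All such assortments are probes. Let $\Psi$ be the third derivative of $\Phi$ at the origin, a trilinear form whose value on three copies of $(a;w)$ is $6\sum_\ell a_\ell w_\ell^2$.

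For distinct products $i,j,l\notin E$, Taylor's theorem gives
$$\sum_{T\subseteq\{i,j,l\}}(-1)^{3-|T|}R_h(T)=\Psi[z_i^h,z_j^h,z_l^h]+O(\sigma\tau_i\tau_j\tau_l),$$
and the same holds for $g$. All revenues involved are at most $\tau_i+\tau_j+\tau_l$. The first inequality in (4) then yields
$$\Psi[z_i^h,z_j^h,z_l^h]-\Psi[z_i^g,z_j^g,z_l^g]=O\big(\sigma\tau_i\tau_j\tau_l+\varepsilon(\tau_i+\tau_j+\tau_l+1/C)\big).$$

Multiply the left side by $y_iy_jy_l$, where $y=\mathbf 1_{S\setminus E}-\mathbf 1_{S'\setminus E}$, and sum over all ordered triples. The support of $y$ has at most $2C$ products, with $\sum\tau_i=O(1)$. Distinct triples thus contribute $O(\sigma+\varepsilon C^2)$. Triples with a repeated index contribute $O(\sum\tau_i^2\sum\tau_j)=O(\sigma)$. The terms for $g$ sum to zero by (3). Hence
$$\sum_\ell(a'_\ell-a_\ell)(w'_\ell-w_\ell)^2=O(\sigma+c).$$
Together with (9), this gives $(a_k+a'_k)\Delta_k^2=O(\sigma+c\,\sigma^{-2K})$ for every $k$. Choose $\sigma$, and then $c$, so that the bound is at most $\kappa^2$. Again (8) follows.

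**Step 4: Comparing revenues.** Now let $H=S\cap E$. Decrease $c$ if necessary, so that $\varepsilon C^2\le\kappa$ and $c\le\delta/4$. We have $a_\ell\le1+w_\ell$, and $a'_\ell\le2(1+w_\ell)$ whenever $|\Delta_\ell|\le\kappa$. So (8) implies
$$\sum_\ell\frac{(a_\ell+a'_\ell)|\Delta_\ell|}{1+w_\ell}=O(\kappa).$$

For every $x\in(0,1]$ we have $x/Z\le1/(1+w)$ and $|\theta|\le|\Delta|$. Applying (7) to $F=\theta^2$ therefore gives $\sum_\ell r_\ell\theta_\ell^2=O(\kappa)$. At $x=1/(1+w_k)$ we have $Z_k=O(1)$, so $b_k\Delta_k^2=O(\kappa)$. Combining this with (8), every $k$ satisfies
$$|\Delta_k|\le\sqrt\kappa\qquad\text{or}\qquad(a_k+a'_k+b_k)|\Delta_k|=O(\sqrt\kappa).\tag{10}$$

Finally take $x=1$. Let $d_\ell$ be the revenue of segment $\ell$ under $h$ at $S$, minus its revenue at $M$. Formula (6) with $s=0$ and $y=1$ gives $d_\ell=\beta_\ell-d_\ell\theta_\ell$. Since $|d_\ell|\le\min\{1,a_\ell+a'_\ell+b_\ell\}$, (10) gives $d_\ell\theta_\ell=O(\sqrt\kappa)$. Also, (7) with $F=\theta$ gives $\sum_\ell\beta_\ell=O(\varepsilon C)$. Thus
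$$R_h(S)-R_h(M)=\sum_\ell d_\ell=O(\sqrt\kappa).$$
The implied constant does not depend on $\kappa$, $\sigma_0$, $\sigma$ or $c$. We may therefore fix $\kappa$ first, so that the right side is at most $\delta/2$. ∎

### 4.3. Proofs of the lower bounds

Splitting a segment into identical copies changes nothing, so it suffices to treat the smallest $K$ in each construction.

Let $N\ge C^3$ and $C\geq4$, and let $\Pi$ be a uniformly random set of $C$ *planted* products. Suppose the model depends on $\Pi$, and that some function $\bar R$ not depending on $\Pi$ satisfies
$$|R(M)-\bar R(M)|\le\tfrac\varepsilon2\bar R(M)\qquad\text{for all feasible $M$ with }|M\cap\Pi|<j.\tag{11}$$
Let the subroutine answer $(1-\varepsilon/2)\bar R$ on these assortments and $R$ on all others. It then satisfies (1).

Fix the random choices of an algorithm that makes at most $N^{j/3}/4$ calls, and run it against $(1-\varepsilon/2)\bar R$. Its calls and its output do not depend on $\Pi$. Each contains at least $j$ planted products with probability at most
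$$\binom Cj(C/N)^j\le N^{-j/3}.$$
With probability at least $1/2$ none of them does, and then the true run is identical. Averaging over the random choices, there is a $\Pi$ for which, with probability at least $1/2$,
$$\text{the output earns at most }(1+\varepsilon/2)\max_{|M|\le C}\bar R(M).\tag{12}$$

**Proof of Theorem 2.** Set $d=2q$, $n=2q^2+1$, $\gamma=C^{-1/(4q)}$ and $\lambda=C^{-1/2}$. For an assortment $M$, let $X=\lambda|M\setminus\Pi|$ and $Y=\lambda|M\cap\Pi|$.

Let $U$ be the uniform probability measure on $[1,1+\gamma]$, and put $\omega=(X+Y)/(1+X+Y)$. Direct integration gives
$$\int\frac{X\,dU(w)}{1+wX+(1+\gamma)Y}+\int\frac{Y\,dU(v)}{1+X+vY}=\frac{\log(1+\gamma\omega)}\gamma=:\bar R(M).\tag{13}$$
This continuous mixture cannot tell planted products from the others, since $\bar R$ depends only on $|M|$. Moreover $\omega/2\le\bar R\le\omega\le1$. We make the mixture finite and hide a profitable segment in it.

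In the first integral, replace $U$ by its $n$-point Gauss quadrature rule. This is a probability measure on $[1,1+\gamma]$ with the same moments as $U$ up to degree $2n-1$.

For the second integral, start from the $d$-point Gauss rule, with nodes $v_1,\dots,v_d$ and Lagrange polynomials $\mathcal L_1,\dots,\mathcal L_d$. Add an atom of mass $\mu=c_1\gamma^{d-1}$ at $v=\lambda$, and subtract $\mu\mathcal L_i(\lambda)$ from the mass at each $v_i$. This preserves the moments of degree less than $d$. The Gauss masses depend only on $d$, and $\mathcal L_i(\lambda)=O_d(\gamma^{1-d})$. So for a small constant $c_1=c_1(q)\in(0,1)$, the result $\nu$ is a probability measure. Replace $U$ by $\nu$ in the second integral.

Let $R$ be the resulting sum of $n+d+1=2q^2+2q+2$ ratios. All product weights lie in $(0,2\lambda]$, so suitable segment-dependent prices realize the numerators.

To check (11), expand the first integrand in a geometric series in $w-1$. The remainder after $2n$ terms is at most $\omega\gamma^{2n}$. The first replacement thus has relative error $O(C^{-q-1/(2q)})$.

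Expand the second integrand in $v-1$. The remainder after $d$ terms is at most
$$\frac Y{1+X}\,Y^d\,|v-1|^d.$$
If $|M\cap\Pi|<j$, then $Y\le1$, so $Y/(1+X)\le4\bar R$, and also $Y^d\le C^{1/8-q}$. Under both $U$ and $\nu$, the mean of $|v-1|^d$ is at most $\gamma^d+\mu=O(C^{-1/4})$. The second replacement thus has relative error $O(C^{-q-1/8})$. So (11) holds for large $C$.

At $M=\Pi$ we have $X=0$ and $Y=\sqrt C$. The added atom alone then earns
$$\frac{\mu\sqrt C}2=\frac{c_1}2\,C^{1/(4q)}.$$
Since $\bar R\le1$, the theorem follows from (12). ∎

**Proof of Theorem 4.** *Two segments.* Give every product $a_{\ell i}=1/(2C)$ in both segments. Unplanted products have weights $(1,1)/C$, and planted ones have weights $(1/2,3/2)/C$. With $x=|M|/C$ and $y=|M\cap\Pi|/C$,
$$R=\frac12\sum_\pm\frac x{1+x\pm y/2}=\frac{\bar R}{1-y^2/(2+2x)^2},\qquad\bar R=\frac x{1+x}.$$
Thus (11) holds if $c_0$ is small. We have $\bar R\le1/2$ and $R(\Pi)=8/15$, a ratio of $15/16$.

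*Three segments, with known common prices.* Take shares $(1-2\pi,\pi,\pi)$ with $\pi=C^{-2}$. Product $N$ has price $1/\pi$ and weights $(0,1,1)$, whether or not it is planted. Every other product has price $1$. Its weights are $(1,1,1)/C$ if it is unplanted and $(1,0,2)/C$ if it is planted.

Define $x$ and $y$ as before, without counting product $N$, and let $\iota=\mathbf 1[N\in M]$. Then
$$R=\frac{(1-2\pi)x}{1+x}+\sum_\pm\frac{\iota+\pi(x\pm y)}{1+\iota+x\pm y},\qquad\text{and we put}\quad\bar R=\frac x{1+x}+\frac{2\iota}{2+x}.$$
The terms containing $\pi$ are $O(\pi x)$, and the terms of first order in $y$ cancel. So $|R-\bar R|=O(y^2+C^{-2})\bar R$, and (11) holds if $c_0$ is small.

The function $\bar R$ increases in $x$ on $[0,1]$, so $\bar R\le7/6$. Product $N$ together with $C-1$ planted products earns $5/4-o(1)$. The ratio tends to $14/15$.

Both models are $4$-bounded. In both, (12) and $\varepsilon\le1/100$ give the theorem. ∎

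**Proof of Proposition 1.** Let $\nu_0$ and $\nu_1$ be the Gauss and Gauss–Radau rules with $K-1$ nodes for the uniform distribution on $[1/2,1]$. They are distinct probability measures with equal moments up to degree $2K-4$. The functions
$$f_b(x)=\int\frac x{1+wx}\,d\nu_b(w),\qquad b=0,1,$$
are therefore distinct, increasing and strictly concave, with $f_1(x)/f_0(x)=1+O_K(x^{2K-3})$.

Divide the products into two groups of size $C$. The first $K-1$ segments buy only from the first group, and the last segment only from the second. Choose the parameters so that offering fractions $x$ and $x'$ of the groups earns
$$R_b=f_b(x)+\frac{\tau x'}{1+x'}.$$
Pick $x_0\in(0,1)$ with $f_0'(x_0)\ne f_1'(x_0)$, and set $\tau=f_0'(x_0)(2-x_0)^2$. Over $x,x'\geq0$ with $x+x'\le1$, each $R_b$ has a unique maximizer. The point $(x_0,1-x_0)$ maximizes $R_0$ but not $R_1$. By compactness, there is $\eta>0$ such that for large $C$ no assortment is within a factor $1-\eta$ of optimal in both models.

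If $A$ is large enough, the answer $(1-\varepsilon/2)R_0$ satisfies (1) in both models on all assortments of size at most $s$. The algorithm then behaves identically in the two models, so it fails in one of them with probability at least $1/2$. ∎

## 5. Summary and discussion

We determined, up to a constant factor in the exponent, how accurate revenue predictions must be for polynomially many of them to locate a near-optimal assortment under a mixture of $K$ logits. With weights at most $1$ and prices that may depend on the segment, the threshold is $C^{-\Theta(\sqrt K)}$. With bounded total weights it is of order $C^{-2}$ for every fixed $K\ge2$. In that case the number of segments changes the constants and the degree of the polynomial, but not the exponent of the required accuracy.

Several questions remain open:

- Our algorithm is economical only in calls. We do not know whether the same thresholds can be reached in polynomial time.
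- The leading term of the general exponent lies between $\sqrt{K/2}$ and $\sqrt{2K}$.
- With common prices, we determine the threshold only for bounded total weights and $K\ge3$. The construction for Theorem 2 uses segment-dependent prices, so common prices may allow a smaller exponent when total weights are unbounded.
- Our upper bounds do not cover products with arbitrarily large individual weights.
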